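# Guaranteed Cost Tracking under Matched Uncertain Coupling: Bounded Local LTI Protocols Achieve Polynomial Cost Only at Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the best guaranteed cost of leader following depends on the network. The $N$ agents are identical and controllable, and have a closed right half-plane eigenvalue satisfying a rank condition. They interact through their input channels over a connected undirected graph of bounded degree. Each direction of each edge carries its own uncertain linear, possibly time-varying, operator subject to an integral quadratic constraint (IQC). Let $\mathcal P$ be the set of agents that observe the leader, and let $D$ be the largest distance from an agent to $\mathcal P$. However weak the coupling, every linear time-invariant (LTI) relative-feedback protocol of bounded range, gain and memory has worst-case cost at least $ce^{cD}/|\mathcal P|$, with $c>0$ independent of the network. This covers directed control graphs with a different matrix filter on every link. For a sufficiently large fixed gain bound, cost $e^{O(D+1)}$ is attainable, so cost polynomial in $N$ is possible exactly when $D=O(\log N)$. Moreover, every protocol in the class is matched within a constant factor by a static weighted consensus protocol with one common gain matrix and a possibly larger, size-independent gain bound.

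## 1 Introduction

In power networks, formations and flexible structures, agents affect each other physically as well as through feedback. Cheng and Ugrinovskii [2] studied leader following when this interaction is one uncertain operator, repeated on all edges. Cheng, Ugrinovskii and Wen [1] allowed nonidentical operators and a separate directed control graph. They proposed a sufficient condition for a guaranteed quadratic cost, using a common gain and a weighted sum of local Lyapunov functions. This leaves open how small the cost can be, and how much such a design loses against more elaborate protocols.

Exponential amplification is known for vehicle strings. It occurs under predecessor following with two integrators in the loop [3], and under bidirectional control with two integrators and Laplacian eigenvalues bounded away from zero [4]. Middleton and Braslavsky [5] treat heterogeneous controllers of limited range on a string, under conditions on spacing policy and settling performance. In the nominal setting, exponential growth can be avoided by symmetric feedback or by having only one integrator [4].

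Other limitations concern structured controllers. Polynomial lower bounds hold for spatially invariant feedback on lattices [6] and for homogeneous, possibly nonlinear, controllers on a chain [7]. High-order consensus with fixed common gains loses stability as the algebraic connectivity tends to zero [8]. Sarlette and Sepulchre [9] showed that relative sensing makes large systems sensitive to model errors.

This paper shows that nonidentical IQC coupling makes exponential growth unavoidable, even for single integrators. We assume matched coupling, an undirected coupling graph of bounded degree, and a rank condition on one non-decaying mode. For LTI protocols of bounded range, gain and memory, we bound the optimal cost from both sides by a graph index $\kappa(h)$, which is the value of a linear program. No symmetry, sign, homogeneity or spectral condition is placed on the protocol. It follows that a design of the type used in [1], with suitable edge weights, is optimal up to a constant factor if a larger fixed gain bound is allowed.

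The main step is to prove that the IQC multipliers of *any* robust local protocol satisfy an isoperimetric inequality. A set with small boundary would support a slow travelling wave that the uncertainty could sustain. The proof draws on the lossless S-procedure [10, 11], local weak limits of graphs [12], and correctors from homogenization theory [13].

Section 2 defines the index and the control problem. Section 3 proves the lower bound, and Section 4 gives the matching design. Section 5 contains examples, and Section 6 concludes.

## 2 Problem Formulation and Preliminaries

### 2.1 Graph theory

The coupling graph $\mathcal G_1$ is a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. Its degrees are at most a fixed integer $\Delta\ge2$, and $S_i$ denotes the set of neighbors of $i$. A nonempty set $\mathcal P\subset\mathcal V$ of pinned nodes is given. The *depth* is $D=\max_i\operatorname{dist}(i,\mathcal P)$, and $N_D$ is the largest number of nodes in a ball of radius $D$.

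For weights $\tau_i$, write $\tau(U)=\sum_{i\in U}\tau_i$. Given $0<h\le1/(2\Delta)$, call $\tau$ *$h$-admissible* if $\tau_i\ge1$, $\tau_j\ge h\tau_i$ for $j\in S_i$, and

$$\sum_{i\in U}\tau_i\,|S_i\setminus U|\ \ge\ h\,\tau(U)\qquad\text{for all }U\subset\mathcal V\setminus\mathcal P.\tag{1}$$

Let $\kappa(h)$ be the least value of $\max_i\tau_i$ over $h$-admissible weights.

**Lemma 1.** Admissible weights exist, and

$$\frac h\Delta\cdot\frac{e^{h(D-1)/\Delta}}{\min(|\mathcal P|,N_D)}\le\kappa(h)\le(2\Delta)^D .$$

*Proof:* The case $D=0$ is trivial. Otherwise take $\tau_i=(2\Delta)^{D-\operatorname{dist}(i,\mathcal P)}$, and give each unpinned node a parent one step closer to $\mathcal P$. The nodes whose parent lies in $U$ have total weight at most $\tau(U)/2$. This gives (1) and the upper bound.

Now let $\tau$ be any admissible weights. By (1), deleting from $U$ all nodes with a neighbor outside $U$ multiplies its weight by at most $1-h/\Delta$. Start with $U=\mathcal V\setminus\mathcal P$, or with the ball of radius $D-1$ about a deepest node. That node survives $D-1$ deletions, so $\tau(U)\ge e^{h(D-1)/\Delta}$. In the first case (1) gives $h\tau(U)\le\Delta|\mathcal P|\max\tau_i$. In the second, $\tau(U)\le N_D\max\tau_i$. $\square$

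### 2.2 Problem Formulation

The leader and the followers obey

$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i+B\sum_{j\in S_i}\varphi_{ij}(x_j-x_i),$$

where $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^p$.

**Assumption 1.** For each ordered pair of neighbors, $\varphi_{ij}$ is a causal linear operator on $L_{2e}$ such that

$$\int_0^T|\varphi_{ij}(y)|^2dt\le\int_0^T|Cy|^2dt\qquad\text{for all }y\text{ and }T.\tag{2}$$

The class of all such families is denoted by $\Xi_0$.

In [1], (2) is imposed along a sequence $T\to\infty$. Truncating $y$ shows that this is equivalent.

**Assumption 2.** The pair $(A,B)$ is controllable, and $A$ has an eigenvalue $s_0$ with $\operatorname{Re}s_0\ge0$ for which $\begin{bmatrix}A-s_0I&B\\C&0\end{bmatrix}$ has full column rank.

If $A$ is not Hurwitz, this holds for every controllable and observable single-input agent. It also holds for every controllable agent with injective $B$ and $C$. It is unchanged by scaling $C$, so the coupling may be arbitrarily weak.

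The errors $e_i=x_i-x_0$ satisfy

$$\dot e_i=Ae_i+Bu_i+Bw_i,\qquad w_i=\sum_{j\in S_i}w_{ij},\qquad w_{ij}=\varphi_{ij}(e_j-e_i).$$

We write $z_{ij}=C(e_j-e_i)$. The protocols have the form

$$u_i=-\sum_{\operatorname{dist}(i,j)\le r}K_{ij}(s)(x_i-x_j)-K_{i0}(s)(x_i-x_0),\tag{3}$$

with $K_{i0}=0$ for $i\notin\mathcal P$. We abbreviate (3) as $u=-\mathcal K(s)e$. Each $K_{ij}(s)=K^0_{ij}+\int_0^\infty e^{-st}K^1_{ij}(t)\,dt$ is a stable proper real rational matrix, realized by a filter initially at rest. The class $\mathcal U(r,k)$ consists of the protocols (3) with

$$\sum_{j=0}^N\Big(\|K^0_{ij}\|+\int_0^\infty(1+t)\|K^1_{ij}(t)\|\,dt\Big)\le k\qquad\text{for all }i.\tag{4}$$

Condition (4) bounds gain and memory. The filters may have any order and may be designed with knowledge of the whole network. All feedback operators are causal with finite gain, so closed-loop solutions exist and are unique.

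For $Q>0$ and $R>0$, the guaranteed cost of a protocol is

$$\gamma=\sup_{\Xi_0}\ \sup_{|e(0)|=1}\ \sum_{i=1}^N\int_0^\infty\big(e_i'Qe_i+u_i'Ru_i\big)\,dt .$$

**Problem 1.** Determine how $\gamma^*(r,k)=\inf_{\mathcal U(r,k)}\gamma$ depends on $(\mathcal G_1,\mathcal P)$.

## 3 The Main Result

We call $A,B,C,Q,R,\Delta,r,k$ the *data*. The letter $M$ denotes positive constants that depend only on the data and may change from line to line.

**Theorem 1.** Under Assumptions 1 and 2, there exist $c>0$ and $h\in(0,1/(2\Delta)]$, depending only on the data, such that for every $(\mathcal G_1,\mathcal P)$ as in Section 2.1,

$$\gamma^*(r,k)\ge c\,\kappa(h).$$

The proof uses three lemmas, each concerning a protocol in $\mathcal U(r,k)$ with $\gamma<\infty$. The first adapts the time-shift argument of [10, 11] and controls the size of the multipliers.

**Lemma 2.** The matrix $\Psi(s)=sI-I\otimes A+(I\otimes B)\mathcal K(s)$ is invertible for $\operatorname{Re}s\ge0$. There are weights with

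$$1/M\le\tau_i\le M\gamma,\qquad \tau_j\le M\tau_i\quad(j\in S_i),\tag{5}$$

such that, whenever $\operatorname{Re}s\ge0$ and complex vectors $e,w$ satisfy $\Psi(s)e=(I\otimes B)w$,

$$\sum_ie_i^*Qe_i+\sum_i\tau_i\sum_{j\in S_i}|C(e_j-e_i)|^2\le\sum_i\tau_i|w_i|^2.\tag{6}$$

*Proof:* In this proof, signal norms are $L_2$ norms. With $\varphi=0$, every free response $\Psi(s)^{-1}e(0)$ is square integrable. Hence $\Psi^{-1}$ is stable.

*Step 1: initial states.* We claim that, given numbers $b_{ij}>0$, there is an initial state with $|e(0)|^2\le M\sum b_{ij}$ whose free response has $\|z^0_{ij}\|^2\ge b_{ij}$ on every edge. Put

$$\rho_i^2=\sum_l\sum_{j\in S_l}b_{lj}(2\Delta)^{-\operatorname{dist}(i,l)}.$$

Then $\rho_i^2\ge b_{ij}$, $\sum\rho_i^2\le2\sum b_{ij}$, and $\rho_j^2\le2\Delta\rho_i^2$ for neighbors.

Choose $\alpha_i\in\{0,\rho_i,\dots,\Delta\rho_i\}$ successively, at distance at least $\rho_i/2$ from the values already chosen at neighbors. This is possible because each neighbor excludes at most one candidate. Set $e_i(0)=\alpha_i\bar x$, where $\bar x$ is fixed and $C\bar x\ne0$.

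In the norm $|e|_\rho=\max_i|e_i|/\rho_i$, condition (4) gives $|\dot e(t)|_\rho\le M\sup_{t'\le t}|e(t')|_\rho$. Therefore $|z^0_{ij}(t)|\ge\rho_i/M$ for $0\le t\le1/M$. Multiplying $e(0)$ by a constant proves the claim.

*Step 2: realizing an input by admissible operators.* For compactly supported $L_2$ inputs $(w_{ij})$ and their zero-state response, put

$$\chi_0=\sum_i\|Q^{1/2}e_i\|^2,\qquad \chi_{ij}=\|w_{ij}\|^2-\|z_{ij}\|^2.$$

We show that

$$\chi_0\le M\gamma\sum\max(\chi_{ij},0).\tag{7}$$

Take $b_{ij}>\max(\chi_{ij},0)$ and the initial state of Step 1. Apply copies $w^{(l)}_{ij}$ of $w_{ij}/\sqrt J$ delayed by $lt_*$, for $l=1,\dots,J$, and call the resulting outputs $\tilde z_{ij}$. As $t_*\to\infty$, the energy of $\tilde z_{ij}$ on $[0,lt_*]$ tends to

$$\|z^0_{ij}\|^2+(l-1)\|z_{ij}\|^2/J.$$

If $J$ is large, this exceeds $l\|w_{ij}\|^2/J$ for all $l\le J$.

For large $t_*$, each ordered edge therefore has disjoint intervals $I_l\subset[0,lt_*]$ with $\|\tilde z_{ij}\|_{I_l}=\|w_{ij}^{(l)}\|$. Define

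$$\varphi_{ij}(y)=\sum_{l=1}^J\frac{\langle\tilde z_{ij},Cy\rangle_{I_l}}{\|\tilde z_{ij}\|^2_{I_l}}\,w^{(l)}_{ij},$$

or $\varphi_{ij}=0$ if $w_{ij}=0$. This operator is linear and causal. It satisfies (2) by the Cauchy–Schwarz inequality, since the copies have disjoint supports.

The trajectory constructed above solves the closed loop with these operators. The lower limit of its cost as $t_*\to\infty$ is at least $\chi_0$. Thus $\chi_0\le M\gamma\sum b_{ij}$, and (7) follows.

*Step 3: separation.* The closure of the set of attainable vectors $(\chi_0,\chi_{ij})$ is a convex cone, because inputs can be scaled and added with large relative delays. It is disjoint from the open convex cone on which (7) fails. A separating functional is positive on that open cone, so it can be normalized to $\chi_0-\sum\tau_{ij}\chi_{ij}$ with $0\le\tau_{ij}\le M\gamma$. Hence $\chi_0\le\sum\tau_{ij}\chi_{ij}$ for all inputs.

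Put $\tau_i=\min_{j\in S_i}\tau_{ij}$, and apply all of $w_i$ through a minimizing edge. Parseval's identity gives (6) on the imaginary axis. The maximum principle extends it to $\operatorname{Re}s\ge0$.

*Step 4: the remaining bounds.* By Assumption 2, $G(s)=C(sI-A)^{-1}B$ is not identically zero. Fix a large real $s$ with $G(s)\ne0$ and $2k\|(sI-A)^{-1}B\|\le1/5$. Let $w$ be supported at $i$, with $|w_i|=1$ and $|G(s)w_i|=\|G(s)\|$.

Since $e_j=(sI-A)^{-1}B(u_j+w_j)$, we have $\max_j|u_j|\le1/4$. Hence $|C(e_i-e_j)|\ge\|G(s)\|/2$ for $j\in S_i$. The first sum in (6) now gives $\tau_i\ge1/M$, and the second gives $\tau_j\le M\tau_i$. $\square$

Next we localize (6) near $s_0$. Join distinct nodes at distance at most $r$, and properly color these edges with $m=2\Delta^{r+1}$ colors. A color $a$ defines an involution $i\mapsto ai$, which swaps the ends of each edge of that color and fixes all other nodes. By (5), $\tau_{ai}\le M\tau_i$. For functions on $\mathcal V$, put

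$$\nabla_ay(i)=y(ai)-y(i),\qquad\|y\|^2=\sum_i\tau_i|y(i)|^2,\qquad\|\nabla y\|^2=\sum_a\|\nabla_ay\|^2 .$$

**Lemma 3.** There exist $\lambda_0\in(0,1]$ and $\Lambda(\lambda)=\operatorname{diag}(\lambda^{\nu_1},\dots,\lambda^{\nu_p})$, depending only on the data, with integers $\nu_l\ge0$ not all zero. There is also an operator $L=\sum_aL_a\nabla_a$, with $L_a(i)\in\mathbb C^{p\times p}$ and $\|L_a(i)\|\le M$, such that for $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le\lambda_0$:

1. If $y$ vanishes on $\mathcal P$, then $\|\nabla y\|\le M\|(\Lambda(\lambda)+L)y\|$.
2. For every $v$ there is $y$ with $(\Lambda(\lambda)+L)y=v$ outside $\mathcal P$ and $\|\nabla y\|\le M\|v\|$.

*Proof:* Write $s=s_0+\lambda$. Take a right coprime polynomial factorization of $(sI-A)^{-1}B$ and put its denominator in Smith form [14]. This gives polynomial matrices $X,E$ with

$$(sI-A)X(\lambda)=BE(\lambda)\Lambda(\lambda),\qquad\det E(0)\ne0,\qquad\ker X(0)\cap\ker\Lambda(0)=0.$$

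By controllability, $\sum\nu_l$ is the multiplicity of $s_0$, so it is positive. If $CX(0)\xi=0$, then $(X(0)\xi,E(0)\Lambda(0)\xi)$ lies in the kernel of the matrix in Assumption 2, and so $\xi=0$. Thus $CX(\lambda)$ is uniformly injective for small $\lambda$.

Define $W(\lambda)y=E(\lambda)\Lambda(\lambda)y+\mathcal K(s)X(\lambda)y$, with $E,\Lambda,X$ acting at each node. The pair $e=Xy$, $w=Wy$ satisfies the hypothesis of (6). Each difference $\nabla_ay(i)$ is a sum of at most $r$ neighbor differences, so (5) and (6) give

$$\|\nabla y\|\le M\|W(\lambda)y\|.$$

Also, $W(\lambda)$ is injective by (6), hence invertible.

Set $L_a(i)=-E(0)^{-1}K_{i,ai}(s_0)X(0)$, or zero if $ai=i$. By (4), the filters and their derivatives are bounded by $k$ in the closed right half-plane. At every node with $i\notin\mathcal P$ or $y(i)=0$, it follows that

$$\big|E(\lambda)^{-1}(W(\lambda)y)(i)-((\Lambda(\lambda)+L)y)(i)\big|\le M|\lambda|\,|\nabla y(i)| .$$

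For small $\lambda_0$ this error can be absorbed, which proves part 1. The same estimate shows that the map

$$v\mapsto 1_{\mathcal V\setminus\mathcal P}(\Lambda+L)W^{-1}Ev$$

is within $1/2$ of the identity on functions supported outside $\mathcal P$. Inverting it proves part 2. $\square$

Let $\partial U=\{i\in U: ai\notin U\text{ for some }a\}$.

**Lemma 4.** There is $\beta>0$, depending only on the data, such that $\tau(\partial U)\ge\beta\tau(U)$ for every $U\subset\mathcal V\setminus\mathcal P$.

*Proof:* Otherwise there is a sequence of networks, protocols and sets with $\tau(\partial U)/\tau(U)\to0$. We use only Lemma 3 and $\tau_{ai}\le M\tau_i$, which are invariant under scaling of $\tau$. So we assume $\tau(U)=1$ and omit the sequence index. Put

$$\Pi=I-\Lambda(0),\qquad F=\operatorname{im}\Pi\ne0,\qquad L_0=\Lambda(0)+L.$$

Here $\Pi$ is a coordinate projection, and $\Lambda(\lambda)=\Lambda(0)+\Pi\Lambda(\lambda)$ with $\|\Pi\Lambda(\lambda)\|\le|\lambda|$ for $|\lambda|\le1$. Operators act on matrix functions column by column.

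*Step 1: auxiliary functions.* Fix a unit vector $\zeta\in F$ and a basis $(f_b)$ of $F$ over $\mathbb R$. Lemma 3(2) gives $\vartheta$ with $L_0\vartheta=\zeta$ on $U$ and $\|\nabla\vartheta\|\le M$. Write $\Pi\vartheta=\sum_b\psi^bf_b$ with real functions $\psi^b$, and put

$$\theta^b_a=\nabla_a\psi^b,\qquad v^b=\sum_a\theta^b_aL_a\Pi,\qquad\tilde\vartheta=\Lambda(0)\vartheta.$$

On $U$ we have $\tilde\vartheta=\zeta-L\vartheta$, so $\|1_U\tilde\vartheta\|\le M$. Also on $U$,

$$\sum_bv^bf_b+L_0\tilde\vartheta=\zeta.\tag{8}$$

For $\sigma\in\{\lambda_0,\lambda_0/2,\lambda_0/3,\dots\}$, Lemma 3(2) gives matrix functions $q^b_\sigma$ with

$$(\Lambda(\sigma)+L)q^b_\sigma=v^b\ \text{ on }U,\qquad\|\nabla q^b_\sigma\|+\|1_U\Lambda(\sigma)q^b_\sigma\|\le M.\tag{9}$$

The bound on the second norm follows from the equation.

*Step 2: passage to a limit.* Give $i\in U$ the label

$$\ell(i)=\big(L_a(i),\theta^b_a(i),\tilde\vartheta(i),q^b_\sigma(i)\big)_{a,b,\sigma},$$

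and give all other nodes the label zero. Labels lie in a countable product $\mathcal X$ of Euclidean spaces, with the $L_a$ coordinates restricted to a fixed closed ball.

Let $\Gamma$ be the group generated by the colors, subject only to $a^2=1$. It acts on $\mathcal V$. On the Polish space $\Omega=\mathcal X^\Gamma$, define $(ax)_g=x_{ga}$. The map $\iota(i)=(\ell(gi))_{g\in\Gamma}$ satisfies $\iota(ai)=a\iota(i)$.

Push the probability measure $\tau|_U$ forward by $\iota$. Each coordinate has a second moment bounded along the sequence, because $\tau_{ai}\le M\tau_i$. The measures are therefore tight, and a subsequence converges weakly to a probability measure $\mu$.

Since $\tau(\partial U)\to0$, we have $\int\eta\circ a\,d\mu\le M\int\eta\,d\mu$ for bounded continuous $\eta\ge0$. Hence $\nabla_a\eta=\eta\circ a-\eta$ is a bounded operator on $L_2(\mu)$. Regard each label component as a function on $\Omega$ by evaluation at the identity of $\Gamma$. This defines $L$, $L_0$ and $v^b$ on $\Omega$. From now on, function norms are those of $L_2(\mu)$.

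The identities in (8) and (9) define closed sets whose measures tend to one, so they hold $\mu$-almost everywhere. The norm bounds of Step 1 pass to the limit by truncating the integrands.

For fixed $b$ and $\omega\in\mathbb R$, define

$$\nabla^\omega_a\eta=e^{\mathrm i\omega\theta^b_a}\,\eta\circ a-\eta.$$

Let $\eta$ be bounded and continuous, and apply Lemma 3(1) to $y=1_Ue^{\mathrm i\omega\psi^b}\eta\circ\iota$. On $U\setminus\partial U$ we have $\nabla_ay=e^{\mathrm i\omega\psi^b}(\nabla_a^\omega\eta)\circ\iota$. All other nodes contribute $O(\tau(\partial U))$ to the squared norms, since $y$ is bounded. In the limit,

$$\|\nabla^\omega\eta\|\le M\Big\|\Lambda(\lambda)\eta+\sum_aL_a\nabla_a^\omega\eta\Big\|\qquad(\operatorname{Re}\lambda\ge0,\ |\lambda|\le\lambda_0).\tag{10}$$

By density, (10) holds for all $\eta\in L_2(\mu)$.

*Step 3: constants in $F$ are far from the range of $L_0$.* Call a function invariant if every $\nabla_a$ annihilates it. Suppose $1_Z$ is invariant, so that it commutes with $L$. We claim that

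$$|f|\,\mu(Z)^{1/2}\le M\|1_Z(f-L_0\eta)\|\qquad(f\in F,\ \eta\in L_2(\mu)).\tag{11}$$

Indeed, (10) with $\omega=0$ implies $\|\Pi\Lambda(\sigma)y\|\le M\|(\Lambda(\sigma)+L)y\|$. For $y=1_Z(\Lambda(\sigma)^{-1}f-\eta)$ this reads

$$\|1_Z(f-\Pi\Lambda(\sigma)\eta)\|\le M\|1_Z(f-L_0\eta-\Pi\Lambda(\sigma)\eta)\|.$$

Letting $\sigma\to0$ gives (11).

It now suffices to show that each $v^b$ lies in the closure of the range of $L_0$. By (8), so does $\zeta$, contradicting (11) with $Z=\Omega$. Fix $b$ and omit it from the notation.

*Step 4: the invariant part of $v$.* Put $V_\sigma=\Pi\Lambda(\sigma)q_\sigma\Pi$. By (9),

$$\|V_\sigma\|\le M,\qquad\|\nabla V_\sigma\|\le M\sigma,\qquad v-V_\sigma=L_0(q_\sigma\Pi).$$

Let $V$ be a weak limit point as $\sigma\to0$. Then $V$ is invariant, $V=\Pi V\Pi$, and $v-V$ lies in the closure of the range of $L_0$. It remains to prove that $V=0$.

*Step 5: a travelling wave.* Let $V_0$ belong to the essential range of $V$. The determinant of $\Lambda(\lambda)+\mathrm i\omega V_0$ on $F$ is a monic polynomial in $\lambda$ of degree $\sum\nu_l$. Its roots tend to zero with $\omega$, and their sum is

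$$-\mathrm i\omega\sum_{l:\,\nu_l=1}(V_0)_{ll}.$$

For at least one sign of $\omega$, this sum has nonnegative real part, and hence so does some root. Along a sequence of nonzero $\omega\to0$, we can therefore choose $\lambda_\omega\to0$ and unit vectors $\xi_\omega\to\xi$ in $F$ with

$$\operatorname{Re}\lambda_\omega\ge0,\qquad\Lambda(\lambda_\omega)\xi_\omega=-\mathrm i\omega V_0\xi_\omega .$$

For $\delta>0$, the set $Z=\{|V-V_0|<\delta\}$ is invariant and has positive measure. By Step 4, there is a matrix function $q\in L_2(\mu)$ with

$$\|1_Z(v+L_0q-V_0)\|\le2\delta\,\mu(Z)^{1/2}.\tag{12}$$

Use $\lambda=\lambda_\omega$ and $\eta=1_Z(I+\mathrm i\omega q)\xi_\omega$ in (10). Since $\theta_a$, $q$ and $q\circ a$ are square integrable, dominated convergence gives the $L_2$ limits

$$\frac{\nabla_a^\omega\eta}{\mathrm i\omega}\to1_Z(\theta_aI+\nabla_aq)\xi,\qquad\frac{\Lambda(\lambda_\omega)\eta}{\mathrm i\omega}\to1_Z(\Lambda(0)q-V_0)\xi .$$

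The function inside the right-hand norm of (10), divided by $\mathrm i\omega$, thus tends to $1_Z(v+L_0q-V_0)\xi$. Put $\phi=\xi^*q\xi$. Taking the component along $\xi$ on the left and using (12), we obtain

$$\|1_Z(\theta_a+\nabla_a\phi)\|\le M\delta\,\mu(Z)^{1/2}\qquad\text{for all }a.\tag{13}$$

Because $\Lambda(0)\Pi=0$, we have $v+L_0(\phi\Pi)=\sum_a(\theta_a+\nabla_a\phi)L_a\Pi$. Combining this with (12) and (13) yields

$$\big\|1_Z\big(V_0-L_0(q-\phi\Pi)\big)\big\|\le M\delta\,\mu(Z)^{1/2}.$$

Applying (11) to each column gives $|V_0|\le M\delta$. Since $\delta$ is arbitrary, $V_0=0$. Hence $V=0$ almost everywhere. $\square$

*Proof of Theorem 1:* Take any protocol with $\gamma<\infty$ and the weights of Lemma 2. Each node of $\partial U$ is within distance $r$ of a node of $U$ that has a $\mathcal G_1$-neighbor outside $U$. By (5) and the degree bound,

$$\tau(\partial U)\le M\sum_{i\in U}\tau_i|S_i\setminus U|.$$

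Lemma 4 therefore gives (1), with $h$ depending only on the data. After decreasing $h$, (5) shows that a fixed multiple of $\tau$ is $h$-admissible. Hence $\kappa(h)\le M\gamma$. $\square$

**Remark 1.** Theorem 1 also holds with separate control and coupling matrices $B_1,B_2$ and edge-dependent $C_{ij}$, as in [1]. It suffices that $\operatorname{im}B_1\subset\operatorname{im}B_2$, $C_{ij}'C_{ij}\ge C'C$, and $(A,B_1,C)$ satisfies Assumption 2. That uncertainty class contains a rescaled copy of ours.

## 4 The Computational Algorithm

We now construct a protocol whose cost is at most a constant times $\kappa(h)$. Fix $0<h\le1/(2\Delta)$, and consider the linear program of minimizing $\kappa$ subject to

$$\begin{gathered}1\le\tau_i\le\kappa,\qquad\tau_j\ge h\tau_i,\qquad0\le f_{ij}\le\tau_i\qquad(j\in S_i),\\ f_{ij}=0\quad(i\in\mathcal P),\qquad\sum_{j\in S_i}(f_{ij}-f_{ji})=h\tau_i\quad(i\notin\mathcal P).\end{gathered}\tag{14}$$

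The design has three steps.

- Solve (14) and set $a_{ij}=f_{ij}/\tau_i$. Set $g_i=h+\sum_{j\in S_i}f_{ji}/\tau_i$ for $i\in\mathcal P$, and $g_i=0$ otherwise.
- With $\alpha=1+2\Delta^2\|C\|^2(1+1/h)$, find $P>0$ satisfying $A'P+PA-PBB'P+\alpha I=0$.
- Apply the protocol

$$u_i=-\frac2hB'P\Big(\sum_{j\in S_i}a_{ij}(x_i-x_j)+g_i(x_i-x_0)\Big).\tag{15}$$

**Theorem 2.** Let Assumption 1 hold and let $(A,B)$ be controllable. The value of (14) is $\kappa(h)$. The protocol (15) belongs to $\mathcal U(1,k_h)$ with $k_h=\frac2h\|B'P\|(1+\Delta/h)$, and it satisfies $\gamma\le M_h\kappa(h)$. The constant $M_h$ depends only on $A,B,C,Q,R,\Delta,h$.

*Proof:* Summing the last constraint of (14) over $U$ gives (1). Conversely, join a source to each unpinned node $i$ with capacity $h\tau_i$, give each arc leaving $i$ capacity $\tau_i$, and treat $\mathcal P$ as the sink. By (1), every cut has capacity at least $h\tau(\mathcal V\setminus\mathcal P)$. The max-flow min-cut theorem then supplies $f$.

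The gain bound follows from $a_{ij}\le1$, $g_i\le h+\Delta/h$, and $a_{ij}=0$ for $i\in\mathcal P$.

Let $(Hy)_i=\sum_ja_{ij}(y_i-y_j)+g_iy_i$. At every node, $\sum_j(f_{ij}-f_{ji})+\tau_ig_i=h\tau_i$. Hence

$$2\sum_i\tau_iy_i'(Hy)_i=\sum_{i,j}f_{ij}|y_i-y_j|^2+\sum_i\tau_i(g_i+h)|y_i|^2\ge h\sum_i\tau_i|y_i|^2 .$$

Following [1], take a weighted sum $\mathcal W=\sum_i\tau_ie_i'Pe_i$. With $y_i=B'Pe_i$,

$$\dot{\mathcal W}\le\sum_i\tau_i\big(-\alpha|e_i|^2-|y_i|^2+2y_i'w_i\big)\le\sum_i\tau_i\big(|w_i|^2-\alpha|e_i|^2\big).$$

By (2) and $\tau_i\le\tau_j/h$ for neighbors,

$$\int_0^T\sum_i\tau_i|w_i|^2dt\le(\alpha-1)\int_0^T\sum_i\tau_i|e_i|^2dt.$$

Consequently $\int_0^\infty|e|^2dt\le\mathcal W(0)\le\|P\|\kappa(h)|e(0)|^2$. The absolute row and column sums of $H$ are bounded in terms of $\Delta$ and $h$. Thus $|u|\le M_h|e|$, and the cost bound follows. $\square$

Theorems 1 and 2 and Lemma 1 together answer Problem 1. Write $k_*$ for the value of $k_h$ at $h=1/(2\Delta)$.

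**Corollary 1.** Let Assumptions 1 and 2 hold, and fix $r\ge1$ and $k>0$. For all networks of Section 2.1, with constants depending only on the data:

1. $\gamma^*(r,k)\ge c\,e^{cD}/\min(|\mathcal P|,N_D)$. If $k\ge k_*$, then also $\gamma^*(r,k)\le M(2\Delta)^D$.
2. If $k\ge k_*$, then $\gamma^*(r,k)$ is polynomially bounded in $N$ along a family of networks if and only if $D=O(\log N)$.
3. There is $h$, depending only on the data, for which the static common-gain protocol (15) has cost at most $M\gamma^*(r,k)$.

**Remark 2.** As printed, [1, Theorem 1] would give size-independent gain and cost bounds for a chain of integrators, contrary to Corollary 1. The consensus term in its proof equals $-y'(H\otimes I)y$, in the notation of [1]. Bounding it from above requires the smallest eigenvalue of that $H$, whereas the largest is used. We have not relied on that theorem.

## 5 Example

Extend the pendulum example of [1] to a chain of $N$ pendulums, with the first one pinned and uncertainty class $\Xi_0$. After scaling,

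$$A=\begin{bmatrix}0&1\\-g/l&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=[c_1\ \ c_2]\ne0 .$$

Assumption 2 holds at $s_0=\mathrm i\sqrt{g/l}$, since $c_1+c_2s_0\ne0$. For fixed $r\ge1$ and $k\ge k_*$, we obtain $\log\gamma^*=\Theta(N)$. On a $d$-dimensional cubic grid with one pinned pendulum, $\log\gamma^*=\Theta(N^{1/d})$.

Single integrators show that the independence of the operators matters. Let $A=0$, $B=1$ and $C=\varepsilon\in(0,1)$, and suppose for the moment that $\varphi_{ij}=\varphi_{ji}$. Use $u=-H_1e$, where $H_1$ is the Laplacian of $\mathcal G_1$ plus unit pinning gains. Differentiating $|e|^2$ and pairing the two directions of each edge gives

$$2(1-\varepsilon)\int_0^\infty e'H_1e\,dt\le|e(0)|^2.$$

Since $e_i^2\le(D+1)e'H_1e$, the cost is $O(N(D+1))$. On a chain pinned at one end, dropping reciprocity therefore raises the achievable cost from at most quadratic to exponential.

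For the same agents, a version of Lemma 4 has a direct proof with an explicit constant. Take a static protocol in $\mathcal U(1,1)$ with finite cost over $\Xi_0$. Let $U\subset\mathcal V\setminus\mathcal P$, and let $\Sigma$ be the set of endpoints of edges leaving $U$. Put

$$\vartheta=\mathcal K^{-1}1_U,\qquad\delta_i=\max_{j\in S_i}|\vartheta_j-\vartheta_i|.$$

Then (6) gives $\sum\tau_i\delta_i^2\le\tau(U)/\varepsilon^2$.

For $0<\omega\le1$, consider the wave $y=1_Ue^{-\mathrm i\omega\vartheta}$ and its input $w=(\mathrm i\omega+\mathcal K)y$. We have $|w_i|\le3$ everywhere and $w_i=0$ outside $U\cup\Sigma$. On $U\setminus\Sigma$ the terms linear in $\omega$ cancel, so $|w_i|\le\omega^2\delta_i^2/2$. In the $\tau$-weighted norm, (6) also gives $\omega\|y\|\le\|w\|+\|\mathcal Ky\|\le2\|w\|/\varepsilon$. Therefore

$$\frac{\varepsilon^2}4\tau(U)\le\frac{9\,\tau(\Sigma)}{\omega^2}+\sum_i\tau_i\min\Big(\frac{\omega^2\delta_i^4}4,\frac9{\omega^2}\Big).$$

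The integral of the minimum against $d\omega/\omega$ over $(0,\infty)$ is $3\delta_i^2/2$. Integrating the inequality against $d\omega/\omega$ over $[e^{-24/\varepsilon^4},1]$ yields

$$\tau(\Sigma)\ge e^{-48/\varepsilon^4}\,\tau(U).$$

## 6 Conclusions

Under Assumptions 1 and 2, the guaranteed cost of LTI protocols with bounded range, gain and memory on bounded-degree networks is governed by the index $\kappa(h)$. It is at least exponential in the depth, up to division by the number of pinned agents. Heterogeneous matrix gains and filters save at most a constant factor over a weighted common-gain protocol with a suitable fixed gain bound.

The exponent in the general lower bound comes from a compactness argument, and we have not determined its sharp dependence on the coupling strength. The proof also uses time-varying uncertain operators. It does not cover purely time-invariant uncertainty, integral action, or protocols that relay controller states.
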